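# Plateau, decay, floor: The exact min-max learning rate schedule in a prescribed range

Claude

*Autonomous unpublished manuscript*

## Abstract

A training run usually fixes both an iteration budget and a range $[\eta_{\min},\eta_{\max}]$ for the learning rate. Tang et al. model the choice of schedule as a min-max problem over this range and an interval of curvatures, and they fit their Unified Budget-Aware (UBA) curve to numerical solutions. We solve this problem. At every budget the optimum is unique up to reordering, and it consists of a plateau, a decay and a floor, some of which may be empty. We find its limiting shape and its exact rate, and we give an explicit schedule that is optimal up to a factor independent of the budget. With largest curvature $L$, cap $h/L$ and floor $(2-\Delta)/L$, the best speed-up over a constant learning rate is of order $1+\sqrt{h\Delta/\log(e/\Delta)}$. Under a large cap alone, the optimum is $1.810\ldots$ times faster than the capped Chebyshev schedule and the best UBA curve. Under a floor the gap can be polynomial: on one range, every UBA schedule needs $\Omega(\kappa)$ iterations at condition number $\kappa$, while $\tilde O(\kappa^{3/4})$ suffice.

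## 1 Introduction

Cosine decay, step decay and warmup-stable-decay all move the learning rate from a chosen peak to a chosen final value. The two values are usually set first, and the shape is selected afterwards.

Tang et al. [1] turn this selection into an optimization problem. They minimize the worst-case contraction of gradient descent on quadratics with curvature in $[\mu,L]$, using $T$ learning rates from $[\eta_{\min},\eta_{\max}]$. They treat the problem numerically and summarize the output by the UBA curve. Their exact result is that UBA contains the classical Chebyshev schedule.

The Chebyshev schedule needs learning rates that fill $[1/L,1/\mu]$, so its peak is about $\kappa=L/\mu$ times its final value. On an ill-conditioned problem, a realistic range excludes it. This leads to our question.

> *What shape does a restricted learning rate range force on the optimal schedule, and how many iterations does the restriction cost?*

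We answer both parts for every range. When the restriction binds, the optimum is not a smooth curve. It spends a positive fraction of the budget exactly at an end of the range, and a jump separates this part from the rest.

**Main contributions:**

1. We characterize the optimal schedule at every finite budget and prove that it is unique (Proposition 1).
2. We determine its limiting shape and exact rate $\gamma$. The optimal error is at least $e^{-\gamma T}$, and an explicit schedule matches this up to a factor independent of $T$ (Proposition 2, Theorem 1).
3. We find the joint cost of the cap and the floor up to absolute constants, and the sharp constant for a cap alone (Theorem 2).
4. We prove that UBA has a strictly worse rate outside the Chebyshev and constant regimes, and that the loss can be polynomial in $\kappa$ (Theorem 3).

## 2 Related work

**Min-max learning rates.** Without a range constraint, Chebyshev polynomials solve the problem [2, 3]. The closest constrained result is due to Agarwal, Goel and Zhang [4]. They respect a cap by using the Chebyshev nodes of a shorter interval, and obtain partial acceleration. Tsai et al. [5, Lemma 2.3] show that a schedule with bounded loss on 1-smooth convex quadratics and largest step $h\ge1$ has total length $O(T\sqrt h+h\log T)$. These two works already point to a speed-up of order $\sqrt h$ under a cap. They do not give the optimal schedule or its exact rate, and they do not consider a floor. Logarithmic potentials and random curvatures are established tools for the unconstrained problem; see Altschuler and Parrilo [6].

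**Learning rate schedules with a plateau.** Warmup-stable-decay was popularized by Hu et al. [7]. Li et al. [8] and Bordelon and Mori [9] derive such shapes in power-law models, where the decay suppresses gradient noise. Our problem has no noise. Its decay removes the components that the plateau amplifies.

**Extremal polynomials.** The measures (4) below are known from incomplete polynomials, in which the multiplicities of two endpoint zeros are prescribed [10, 11]. Their continuous part is Wachter's law [12]. Here the multiplicities are unknown, and the norm is taken on a larger interval than the one containing the zeros. Bojanov [13] and Fenton [14] prove equioscillation theorems with movable zeros, and Rokina [15] studies zeros excluded from a disc. Rounding a measure to the centroids of its pieces is a technique of Totik [16].

## 3 Budgeted-iteration training in a prescribed range

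### 3.1 The finite optimization problem

Fix $0<\mu<L$ and $0\le\eta_{\min}<\eta_{\max}$. Write $\|\cdot\|$ for the maximum norm on $[\mu,L]$. One phase of problem (4) in [1] is, after taking a square root,

$$
V_T=\min_{\eta_1,\dots,\eta_T\in[\eta_{\min},\eta_{\max}]}\|P\|,\qquad P(\lambda)=\prod_{t=1}^T(1-\eta_t\lambda).\tag{1}
$$

Thus $V_T^2$ is the smallest worst-case ratio of final to initial excess loss on quadratics with spectrum in $[\mu,L]$. The order of the steps does not affect (1). As in [1], we list them in decreasing order.

The UBA schedule with endpoints $\eta_-\le\eta_+$ and parameter $\varphi>0$ can be written as

$$
\eta_t=\eta_-+\frac{\eta_+-\eta_-}{1+\frac\varphi2\tan^2(\theta_t/2)},\qquad\theta_t=\frac{(2t-1)\pi}{2T}.\tag{2}
$$

In all comparisons we let UBA choose its endpoints anywhere in the range.

We work with the roots $r_t=1/\eta_t$ of $P$. Except in Proposition 1(i), we assume $\eta_{\min}<2/(\mu+L)<\eta_{\max}$, and we put

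$$
a=\max\{\mu,1/\eta_{\max}\},\qquad b=\min\{L,1/\eta_{\min}\},\qquad\text{so that}\quad \mu\le a<\tfrac{\mu+L}2<b\le L.\tag{3}
$$

Optimal roots lie in $[a,b]$ (Appendix A). A root in $(a,b)$ is called *free*. A point of $[\mu,L]$ at which $|P|=\|P\|$ is called *extremal*.

For $a\le c\le d\le b$, define a probability measure

$$
\nu=p\,\delta_a+f(r)\mathbf 1_{(c,d)}(r)\,dr+q\,\delta_b,\tag{4}
$$

where

$$
p=\frac{\sqrt{(c-a)(d-a)}}{b-a},\qquad q=\frac{\sqrt{(b-c)(b-d)}}{b-a},\qquad f(r)=\frac{\sqrt{(r-c)(d-r)}}{\pi(r-a)(b-r)}.
$$

Let $U(x)=\int\log|x-r|\,d\nu(r)$. We call $(c,d)$ *balanced* if

$$
U(\mu)=U(L)\ge U(c),\quad\text{with equality when }c<d.\tag{5}
$$

For the balanced pair, which is unique by Proposition 2, set

$$
\gamma=\int_0^\mu\frac{\sqrt{(c-x)(d-x)}}{(a-x)(b-x)}\,dx.\tag{6}
$$

**The plateau-decay-floor schedule.** Consider the quantile function of the balanced $\nu$ on the cell $((t-1)/T,t/T)$. If it equals $a$ throughout the cell, or $b$ throughout the cell, let $r_t$ be that value. Otherwise clip it to $[c,d]$ and let $r_t$ be its average over the cell. Put $\eta_t=1/r_t$, and call the resulting polynomial $\widehat P_T$.

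Up to rounding, this schedule stays at $1/a$ for a fraction $p$ of the budget. It then jumps to $1/c$, decays to $1/d$, and jumps to $1/b$ for the last fraction $q$.

### 3.2 Theoretical analysis

**Proposition 1.** *For every $T\ge1$, problem (1) has a unique solution up to reordering.*

*(i) If $\eta_{\max}\le2/(\mu+L)$, it is the constant $\eta_{\max}$. If $\eta_{\min}\ge2/(\mu+L)$, it is the constant $\eta_{\min}$.*

*(ii) Otherwise, a schedule with roots in $[a,b]$ is optimal if and only if*

> *(E) $\mu$ and $L$ are extremal, the free roots are simple, and an extremal point lies between any two consecutive free roots.*

In particular, only the cap and the floor can be used more than once.

**Proposition 2.** *There is exactly one balanced pair. It has $p>0$ if and only if $a>\mu$, and $q>0$ if and only if $b<L$.*

The decay can be absent. Suppose $a>\mu$ and $b<L$, and let $p_0+q_0=1$ solve $p_0\log\frac{L-a}{a-\mu}=q_0\log\frac{b-\mu}{L-b}$. Substitution in (5) shows that $c=d$ exactly when

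$$
\Big(\frac{a-\mu}{p_0}\Big)^{p_0}\Big(\frac{b-\mu}{q_0}\Big)^{q_0}\ge b-a.\tag{7}
$$

Table 1 lists all the shapes that occur.

*Table 1: Limiting shape of the optimal schedule.*

| Range | Shape |
|---|---|
| as in Proposition 1(i) | constant |
| $a=\mu,\ b=L$ | Chebyshev |
| $a>\mu,\ b=L$ | plateau, then decay to $1/L$ |
| $a=\mu,\ b<L$ | decay from $1/\mu$, then floor |
| $a>\mu,\ b<L$, and (7) fails | plateau, decay, floor |
| $a>\mu,\ b<L$, and (7) holds | two-level step decay |

**Theorem 1.** *(i) There is an absolute constant $C$ such that, for every $T\ge1$,*

$$
e^{-\gamma T}\le V_T\le\|\widehat P_T\|\le C\,\frac bd\,e^{-\gamma T}.\tag{8}
$$

*If $\eta_{\min}\le1/L$, then $b/d=1$.*

*(ii) Take any sequence of schedules with roots in $[a,b]$, with $T\to\infty$ and $\|P\|^{1/T}\to e^{-\gamma}$. Then the empirical distribution of the roots converges weakly to $\nu$. For the optimal schedules, the fractions of roots equal to $a$ and to $b$ tend to $p$ and $q$.*

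To read off the cost of the range, put $h=L/a\in(1,\kappa]$ and $\Delta=2-L/b\in(0,1]$. The usable learning rates then run from $(2-\Delta)/L$ to $h/L$. The symbols $\asymp$ and $\lesssim$ hide absolute constants.

**Theorem 2.** *(i) For $\kappa\ge2$,*

$$
\gamma\asymp\frac1\kappa\left(1+\sqrt{\frac{h\Delta}{\log(e/\Delta)}}\right),\qquad\frac bd\lesssim\frac{\log(e/\Delta)}\Delta.\tag{9}
$$

*(ii) Let $\eta_{\min}\le1/L$, $h\to\infty$ and $h/\kappa\to0$. Let $u_*>0$ solve $u\tanh u=1$, so that $\cosh u_*=1.810\ldots$ Then*

$$
\gamma=(\cosh u_*+o(1))\frac{\sqrt h}\kappa,\qquad\frac ca\to\cosh^2u_*.
$$

The best constant learning rate has rate of order $1/\kappa$, so the bracket in (9) is the speed-up. Acceleration therefore does not need short steps. Without a cap, the rate is still of order $\kappa^{-1/2}$ when every step is at least $1.99/L$.

The *rate* of a UBA curve with fixed $(\eta_-,\eta_+,\varphi)$ means $\limsup_T(-T^{-1}\log\|P\|)$.

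**Theorem 3.** *(i) If $(a,b)\ne(\mu,L)$, every UBA curve in the range has rate strictly below $\gamma$.*

*(ii) In the limit of Theorem 2(ii), the supremum of the UBA rates is $(1+o(1))\sqrt h/\kappa$.*

*(iii) Let $1/L\le\eta_{\min}$ and $\eta_{\max}\le1/\mu$. For every $T$, every UBA schedule in the range with $\|P\|\le\frac12$ satisfies*

$$
\|P\|\ge\frac12\Big(1-\frac{7+3\Delta\sqrt h}\kappa\Big)_+^{2T}.
$$

Part (iii) allows all three UBA parameters to be tuned to the budget.

## 4 Worked examples

These examples follow from the formulas above. We report no training experiments.

**A cap alone.** Let $a>\mu$ and $b=L$. The schedule of [4] uses the Chebyshev nodes of $[a,L]$. Its rate is

$$
\gamma_{\rm Ch}=\int_0^\mu\frac{dx}{\sqrt{(a-x)(L-x)}}.
$$

The integrand of (6) is larger by the factor $\sqrt{(c-x)/(a-x)}>1$, so the improvement is strict for every binding cap. Appendix B.4 reduces (5) to one equation for $c$:

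$$
\operatorname{artanh}y=p\operatorname{artanh}\frac py,\qquad y=\sqrt{\frac{c-\mu}{L-\mu}},\quad p=\sqrt{\frac{c-a}{L-a}}.\tag{10}
$$

For $a=\mu+(L-\mu)/9$, the solution is $c=\mu+(L-\mu)/3$ with $p=1/2$. For large $\kappa$ this means half of the budget at $9/L$, a jump to $3/L$, and a decay to $1/L$. The rate is asymptotic to $3\sqrt3/\kappa$, against $3/\kappa$ for [4].

**A high floor.** Take the range $[(2-\kappa^{-1/2})/L,\,1/\mu]$. Then $\gamma\asymp\kappa^{-3/4}(\log\kappa)^{-1/2}$. By (8) and (9), $O(\kappa^{3/4}\log^{3/2}\kappa)$ iterations give $\|P\|\le1/4$. By Theorem 3(iii), every UBA schedule needs $\Omega(\kappa)$.

**The configurations behind UBA.** The curve in [1] was fitted on nine parameter settings. In six of them the range contains $[1/L,1/\mu]$, so the exact solution is Chebyshev. In the other three $\eta_{\min}>2/(\mu+L)$, so it is constant. None falls in the last four rows of Table 1.

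## 5 Conclusion

The min-max problem behind UBA has a complete solution. Constant, Chebyshev, stable-decay and step schedules are its different regimes, and (9) gives the cost of the range.

The results concern exact gradients on a fixed quadratic. When $\eta_{\max}>2/L$, running the steps in decreasing order can produce exponentially large intermediate iterates. A stable ordering, like the one for Chebyshev steps in [4], remains to be found. We have not optimized the prefactor in (8).

## References

[1] A. Tang, Y. Dong, Y. Zeng, X. Zhou, Z. Lin. Stepsize anything: A unified learning rate schedule for budgeted-iteration training. NeurIPS, 2025. arXiv:2505.24452.

[2] D. A. Flanders, G. Shortley. Numerical determination of fundamental modes. *J. Appl. Phys.* 21, 1950.

[3] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.

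[4] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021. arXiv:2103.01338.

[5] C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

[6] J. M. Altschuler, P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

[7] S. Hu et al. MiniCPM: Unveiling the potential of small language models with scalable training strategies. arXiv:2404.06395, 2024.

[8] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. COLT, 2026. arXiv:2602.06797.

[9] B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

[10] M. Lachance, E. B. Saff, R. S. Varga. Bounds for incomplete polynomials vanishing at both endpoints of an interval. In *Constructive Approaches to Mathematical Models*, 1979.

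[11] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[12] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.

[13] B. D. Bojanov. A generalization of Chebyshev polynomials. *J. Approx. Theory* 26, 1979.

[14] P. C. Fenton. A min-max theorem for sums of translates of a function. *J. Math. Anal. Appl.* 244, 2000.

[15] A. E. Rokina. Polynomials least deviating from zero in $L^p(-1;1)$, $0\le p\le\infty$, with a constraint on the location of their roots. *Ural Math. J.* 9(2), 2023.

[16] V. Totik. *Weighted Approximation with Varying Weight.* Lecture Notes in Mathematics 1569, Springer, 1994.

# Appendix

## A Methodology

**Clipping.** Replacing a root $r<\mu$ by $\mu$ strictly decreases $|1-\lambda/r|$ on all of $[\mu,L]$. So does replacing a root $r\in(L,\infty]$ by $L$. Both moves preserve feasibility under our standing assumption. Hence all optimal roots lie in $[a,b]$.

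**The potential.** Let $R(z)=\sqrt{(z-c)(z-d)}$ be analytic off $[c,d]$, with $R(z)\sim z$ at infinity. The function $R(z)/((z-a)(z-b))$ has residue $p$ at $a$ when $a<c$, and residue $q$ at $b$ when $d<b$. Its boundary value from above on $(c,d)$ is $-i\pi f$. Cauchy's formula gives

$$
\int\frac{d\nu(r)}{z-r}=\frac{R(z)}{(z-a)(z-b)}.\tag{11}
$$

So $\nu$ has mass one and depends weakly continuously on $(c,d)$.

The potential $U$ is continuous away from the atoms, and $U'$ is the real part of (11). Thus $U$ is constant on $[c,d]$. It is strictly decreasing on $(-\infty,a)$ and $(d,b)$, and strictly increasing on $(a,c)$ and $(b,\infty)$.

The arcsine law of $[c,d]$ has potential $\log\frac{d-c}4$ on $[c,d]$, and $2\log\frac{\sqrt{|x-c|}+\sqrt{|x-d|}}2$ at other real $x$. Integrating $U$ against it gives

$$
U(c)=(1-p-q)\log\frac{d-c}4+2p\log\frac{\sqrt{c-a}+\sqrt{d-a}}2+2q\log\frac{\sqrt{b-c}+\sqrt{b-d}}2.
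$$

With $0\log0=0$, this also holds for $c=d$. We have $1-p-q\le\frac{d-c}{b-a}$, $p\le\frac{d-a}{b-a}$ and $q\le\frac{b-c}{b-a}$. Therefore $U(c)$ is finite and continuous on the closed triangle $a\le c\le d\le b$.

For a balanced pair, let $\Phi(\lambda)=\int\log|1-\lambda/r|\,d\nu(r)=U(\lambda)-U(0)$. The monotonicity of $U$, together with (5), (6) and (11), gives

$$
\max_{[\mu,L]}\Phi=\Phi(\mu)=\Phi(L)=-\gamma,\qquad\Phi=-\gamma\ \text{ on }[c,d]\ \text{ if }c<d.\tag{12}
$$

Definitions (4) and (5) are invariant under affine changes of variable. This includes the reflection that exchanges the two ends.

## B Propositions and lemmas

### B.1 Proof of Proposition 1

A minimizer exists by compactness.

(i) If $\eta_{\max}\le2/(\mu+L)$, then $P(\mu)\ge(1-\eta_{\max}\mu)^T$, with equality only for the constant schedule. The right side is the norm of that schedule. The other case follows in the same way at $\lambda=L$.

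(ii) *Necessity.* Let $P$ be optimal, with smallest root $r_1$, and suppose $\mu$ is not extremal. Since $|P|$ decreases on $[\mu,r_1]$, all extremal points lie to the right of $r_1$. Increasing $r_1$ slightly then lowers the norm. This is feasible unless all roots equal $b$. In that case $\mu$ is extremal, because $b>(\mu+L)/2$. Hence $\mu$ is extremal, and likewise so is $L$.

Next let $r\le r'$ be two free roots, possibly equal, with no extremal point in $[r,r']$. Replace their steps $\eta\ge\eta'$ by $\eta+\epsilon$ and $\eta'-\epsilon$. This subtracts $\epsilon(\eta-\eta'+\epsilon)\lambda^2$ from the factor $(1-\eta\lambda)(1-\eta'\lambda)$, which is positive near all extremal points. For small $\epsilon>0$ the norm drops, a contradiction. This proves (E).

*Sufficiency and uniqueness.* Let $P$ satisfy (E), and let $Q$ be any real polynomial of degree $T$ with all roots in $[a,b]$. We claim that

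$$
\frac{|Q(y)|}{\|Q\|}\le\frac{|P(y)|}{\|P\|}\qquad\text{for all }y<\mu.\tag{13}
$$

Taking $y=0$ shows that $P$ is optimal. If $Q$ also satisfies (E), then equality holds for all $y<\mu$, so $P$ and $Q$ have the same roots. It remains to prove the claim.

Suppose (13) fails at $y$. Then some positive multiple $G$ of $P/Q$ satisfies $|G(y)|<1$, and $|G|>1$ at every extremal point of $P$, with poles allowed. All zeros and poles of $G$ lie in $[a,b]$.

Let $\Omega$ be the component of $\{|G|<1\}$ on the Riemann sphere that contains $y$. The map $G$ is proper from $\Omega$ onto the unit disc. It therefore takes each value in the disc the same number $N$ of times, counted with multiplicity. Likewise, each component of $\{|G|>1\}$ contains a pole.

Suppose $a$ is a zero of $G$ in $\Omega$. Then $a>\mu$, and the component $\Omega'$ of $\{|G|>1\}$ containing $\mu$ has a pole $r'\in(a,b]$. Both $\Omega$ and $\Omega'$ are symmetric under conjugation. So the closed upper half of the sphere contains a path from $y$ to $a$ in $\Omega$, and a path from $\mu$ to $r'$ in $\Omega'$. Since $y<\mu<a<r'$, these paths meet, which is impossible. The same argument with $L$ in place of $\mu$ excludes $b$.

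The zeros of $G$ in $\Omega$ are therefore $N$ simple free roots of $P$. Around each, take the maximal real interval on which $|G|<1$. These intervals lie in $\Omega$. By (E), they are disjoint and do not contain $y$. On each of them $G$ changes sign exactly once and has modulus one at the ends, so it takes the value $G(y)$. Counting $y$ itself, this value is taken at least $N+1$ times in $\Omega$, a contradiction. ∎

### B.2 Proof of Proposition 2

*Existence.* First let $\mu<a$ and $b<L$. On the triangle $a\le c\le d\le b$, consider the continuous function

$$
Z=U(\mu)-U(L)+i\,\big(U(\mu)+U(L)-2U(c)\big).
$$

At $c=d=a$ we have $\nu=\delta_b$, so $\operatorname{Re}Z>0$ by (3). At $c=d=b$ we have $\nu=\delta_a$ and $\operatorname{Re}Z<0$.

On the side $c=a$ we have $U(\mu)>U(c)$, and on the side $d=b$ we have $U(L)>U(c)$. So $Z$ avoids $-i[0,\infty)$ on these two sides.

Suppose no pair is balanced. Then $Z$ avoids $i[0,\infty)$ on the side $c=d$, so it winds once around $0$ along the boundary. It must vanish somewhere in the triangle. But a zero of $Z$ is a balanced pair, a contradiction.

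If $a=\mu$ and $b<L$, take $c=a$, so that $U(\mu)=U(c)$. The difference $U(L)-U(c)$ is negative at $d=a$ and positive at $d=b$, so it vanishes in between. The case $a>\mu$, $b=L$ is symmetric. If $a=\mu$ and $b=L$, take $(c,d)=(a,b)$.

*Atoms.* If $a=\mu$ and $p>0$, then $U(\mu)=-\infty$, contradicting (5). If $a>\mu$ and $p=0$, then $c=a$ and $U(\mu)>U(c)$. Condition (5) then forces $c=d=a$, where $U(\mu)\ne U(L)$, again a contradiction. The statement for $q$ is symmetric.

*Uniqueness.* Section B.3 applies to any balanced pair. It identifies $\nu$ as the limiting root distribution of the optimal schedules, and $\nu$ determines $(c,d)$ through (11). ∎

### B.3 Proof of Theorem 1

Fix a balanced pair. The letter $C$ denotes absolute constants.

**Lemma 1.** *We have $c-a\le4(a-\mu)$ and $b-d\le4(L-b)$. If $c<d$, then also $c-a\ge a-\mu$ and $b-d\ge L-b$.*

*Proof.* By symmetry we treat only the left end. We may assume $\mu<a<c$, since otherwise $\mu=a=c$. Put $t=(c-a)/(a-\mu)$ and $\psi(x)=\sqrt{(c-x)(d-x)}/(b-x)$ for $x<c$. By (11),

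$$
0\ge U(c)-U(\mu)=\mathrm{p.v.}\int_\mu^c\frac{\psi(x)}{x-a}\,dx.
$$

The ratio $\psi(x)/(c-x)$ is increasing. So replacing $\psi(x)$ by $\psi(a)\frac{c-x}{c-a}$ can only lower the integral. This gives $\log t\le1+1/t$, and hence $t<4$.

The function $\psi$ is nonincreasing, so the integral is at most $\psi(a)\log t$. If $c<d$ the integral is zero, and hence $t\ge1$. ∎

The lower bound comes from a worst-case distribution of curvatures.

**Lemma 2.** *There is a probability measure $\tau$ on $[\mu,L]$ such that*

$$
D(r):=\int\log|1-\lambda/r|\,d\tau(\lambda)\ge-\gamma\qquad(a\le r\le b),
$$

*with equality exactly on $\operatorname{supp}\nu$.*

*Proof.* It suffices to find $\tau$, carried by $\{\Phi=-\gamma\}$, for which $D$ is constant on $\operatorname{supp}\nu$ and larger elsewhere in $[a,b]$. The constant then equals $\int D\,d\nu=\int\Phi\,d\tau=-\gamma$.

*Case $c=d$.* The pairs $(a,a)$ and $(b,b)$ are not balanced, so $p,q>0$ and $\mu<a<b<L$. Take $\tau=\theta\delta_\mu+(1-\theta)\delta_L$. Then

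$$
D(1/\eta)=\theta\log(1-\eta\mu)+(1-\theta)\log(\eta L-1).
$$

One logarithm decreases in $\eta$ and the other increases, so some $\theta\in(0,1)$ gives $D(a)=D(b)$. Strict concavity in $\eta$ finishes this case.

*Case $c<d$.* Call the nonempty intervals among $(a,c)$ and $(d,b)$ *gaps*, and let $g$ be their number. Let $B(z)$ be the monic polynomial of degree $g$ with the factor $z-\mu$ if $a<c$ and the factor $z-L$ if $d<b$.

For a real polynomial $Q$ of degree at most $g$, the function $F_Q=Q/(BR)$ is the Cauchy transform of a signed measure $\sigma_Q$. This measure has the residues of $F_Q$ as masses at the zeros of $B$. On $(c,d)$ it has density

$$
\frac{Q(x)}{\pi B(x)\sqrt{(x-c)(d-x)}}.
$$

Put

$$
D_Q(r)=\int\log|1-\lambda/r|\,\frac{d\sigma_Q(\lambda)}\lambda.
$$

This function is continuous on $[a,b]$, and $D_Q'(r)=\operatorname{Re}F_Q(r)/r$. In particular, it is constant on $[c,d]$.

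Let $\Lambda Q\in\mathbb R^g$ list the increments of $D_Q$ across the gaps. A nonzero $Q\in\ker\Lambda$ changes sign in each gap, so it has degree exactly $g$. Consequently $\ker\Lambda$ is one-dimensional and $\Lambda$ is onto.

Take the monic $Q\in\ker\Lambda$. It has one zero in each gap, so the density and the atoms of $\sigma_Q$ are strictly positive. In each gap, $F_Q$ is positive before this zero and negative after it. Thus $D_Q$ exceeds its value on $[c,d]$ inside the gaps and returns to that value at $a$ and $b$. Let $\tau$ be $d\sigma_Q/\lambda$, normalized. By (12), it is carried by $\{\Phi=-\gamma\}$. ∎

The upper bound requires rounding $\nu$ without a loss that grows with $T$.

**Lemma 3.** $\|\widehat P_T\|\le C(b/d)e^{-\gamma T}$.

*Proof.* Cut $T\nu$ into consecutive pieces $\nu_1,\dots,\nu_T$ of mass one. A piece other than $\delta_a$ or $\delta_b$ has the form

$$
\nu_t=\alpha\delta_a+Tf\mathbf 1_I\,dr+\alpha'\delta_b,\qquad r_t=\alpha c+\int_Ir\,Tf\,dr+\alpha'd\in I.
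$$

Here $I\subset[c,d]$ is a closed interval, which is a point if $c=d$. It contains $c$ if $\alpha>0$, and $d$ if $\alpha'>0$. At most one such piece has $\alpha>0$, and at most one has $\alpha'>0$. Jensen's inequality therefore gives

$$
\sum_t\log r_t\ge TU(0)-\log(b/d).\tag{14}
$$

Let $x$ be an extremal point of $\widehat P_T$, and put $E_t=\log|x-r_t|-\int\log|x-r|\,d\nu_t(r)$. By (12) and (14), it suffices to prove $\sum_tE_t\le C$.

If $|x-a|<a-\mu$, then every root is strictly closer to $x$ than to $\mu$, which contradicts extremality. The other end is symmetric, so

$$
|x-a|\ge a-\mu,\qquad|x-b|\ge L-b.\tag{15}
$$

In particular $x$ is not an atom of $\nu$, and the pieces $\delta_a$ and $\delta_b$ have $E_t=0$.

*Step 1: regularity of the density.* Put $\rho(r)=\min\{r-c,d-r\}$. Since $a\le c$ and $d\le b$, differentiation gives

$$
|(\log f)'(r)|\le\frac1{2(r-c)}+\frac1{2(d-r)}\le\frac1{\rho(r)}.\tag{16}
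$$

If $c<y<r\le(c+d)/2$, this implies $f(y)\le f(r)\sqrt{2(r-c)/(y-c)}$. Integrating, and arguing symmetrically on the right half, we obtain

$$
\min\Big\{\int_c^rf,\int_r^df\Big\}\le3f(r)\rho(r).\tag{17}
$$

Now rescale a nondegenerate $I$ to $[0,1]$. Let $\tilde f$ be the density of the image of $Tf\,dr$, and put $m(s)=\min\{s,1-s\}$. By (16), $\sqrt m\le\tilde f/\tilde f(\frac12)\le1/\sqrt m$. The mass of $\tilde f$ is at most one, so $\tilde f\le3/\sqrt m$. Hölder's inequality with exponents $3$ and $3/2$ gives, uniformly in $x$,

$$
\int_I\log\frac{|x-r_t|}{|x-r|}\,Tf\,dr\le\int_I\log\Big(1+\frac{|I|}{|x-r|}\Big)Tf\,dr\le C.\tag{18}
$$

*Step 2: pieces containing part of an atom.* Let $\alpha>0$ and $I=[c,c+\ell]$. Suppose first that $\ell\ge c-a$. On $I$ we then have

$$
r-a\le2\ell,\qquad b-r\le b-a,\qquad d-r\ge\frac{d-a}2\Big(1-\frac{r-c}\ell\Big).
$$

Using $\int_0^\ell\sqrt{s(1-s/\ell)}\,ds=\pi\ell^{3/2}/8$, we get

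$$
1\ge T\int_If\ge\frac{Tp}{16\sqrt2}\sqrt{\frac\ell{c-a}}.
$$

Since $Tp\ge\alpha$, it follows that $\ell/(c-a)\le512/\alpha^2$. This bound is trivial when $\ell<c-a$. By (15) and Lemma 1,

$$
\alpha\log\frac{|x-r_t|}{|x-a|}\le\alpha\log\Big(1+\frac{c-a+\ell}{a-\mu}\Big)\le\alpha\log\Big(5+\frac{2048}{\alpha^2}\Big)\le C.
$$

The term with $\alpha'$ is symmetric. Together with (18), these at most two pieces contribute at most $C$.

*Step 3: the remaining pieces.* They occupy consecutive intervals $J_1,\dots,J_N$, and their roots are their centroids. Put $j^*=\min\{j-1,N-j\}$. Every point of $J_j$ has $Tf$-mass at least $j^*$ on each side. So (17) gives $\int_{J_j}dr/\rho\le3/j^*$.

Let $j^*\ge2$. By (16), $\log f$ varies by at most $6(j^*+1)/j^*\le9$ over the intervals $J_i$ with $|i-j|\le j^*/2$. Each of them therefore has length at least $e^{-9}|J_j|$. If $s_j$ of the intervals lie between $x$ and $J_j$, then

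$$
\operatorname{dist}(x,J_j)\ge e^{-9}\min\{s_j,\lfloor j^*/2\rfloor\}\,|J_j|.
$$

Expand $\log|x-r|$ about the centroid. The linear term integrates to zero, so the error of this piece is at most $|J_j|^2/(2\operatorname{dist}(x,J_j)^2)$. When $s_j=0$ or $j^*\le1$, use (18) instead. In all cases the error is at most

$$
C\big((1+s_j)^{-2}+(1+j^*)^{-2}\big).
$$

Each value of $s_j$ occurs at most three times, and each value of $j^*$ at most twice. The sum is therefore at most $C$. ∎

*Proof of Theorem 1(i).* For any schedule with roots in $[a,b]$, Lemma 2 gives

$$
\log\|P\|\ge\int\log|P|\,d\tau=\sum_tD(r_t)\ge-\gamma T.
$$

Lemma 3 gives the upper bound. If $\eta_{\min}\le1/L$, then $b=L$, so $q=0$ and $d=b$.

*Proof of Theorem 1(ii).* Let $\nu'$ be a weak limit point of the root distributions, and put $\Psi(\lambda)=\int\log|1-\lambda/r|\,d\nu'(r)$.

The integral of $\log|1-\lambda/r|$ over an interval of $\lambda$ is continuous in $r$. So the average of $\Psi$ over every subinterval of $[\mu,L]$ is at most $-\gamma$, and $\Psi\le-\gamma$ almost everywhere. The same bound holds at the atoms of $\tau$, because they lie outside $[a,b]$. Hence

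$$
-\gamma\ge\int\Psi\,d\tau=\int D\,d\nu'\ge-\gamma.
$$

It follows that $\operatorname{supp}\nu'\subset\operatorname{supp}\nu$, and that $\Psi=\Phi$ holds $\tau$-almost everywhere.

If $c=d$, both measures live on $\{a,b\}$, and $\Psi(\mu)=\Phi(\mu)$ forces $\nu'=\nu$.

If $c<d$, every $\sigma_Q$ from Lemma 2 is absolutely continuous with respect to $\tau$. So $\int D_Q\,d(\nu'-\nu)=0$ for all $Q$. Since $D_Q$ is constant on $[c,d]$ and $\Lambda$ is onto, $\nu'-\nu$ has no mass outside $[c,d]$. Its logarithmic potential is constant almost everywhere on $[c,d]$. Rescale this interval to $[-1,1]$ and use the classical identity for the Chebyshev polynomials $\mathcal T_n$:

$$
\int_{-1}^1\log|x-r|\,\frac{\mathcal T_n(x)\,dx}{\pi\sqrt{1-x^2}}=-\frac{\mathcal T_n(r)}n\qquad(n\ge1,\ |r|\le1).
$$

It shows that all moments of $\nu'-\nu$ vanish. Thus $\nu'=\nu$.

Finally, consider the optimal polynomials $P_T$. If $p=0$, then $a=\mu$, and no root equals $a$ by (E). If $p>0$, fix $c'\in(a,c)$. Upper semicontinuity of the logarithmic kernel gives

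$$
\limsup_T\ \max_{[a,c']}T^{-1}\log|P_T|\le\max_{[a,c']}\Phi<-\gamma.
$$

For large $T$, the interval $[a,c']$ therefore contains no extremal point, and by (E) at most one free root. So the fraction of roots equal to $a$ tends to $\nu([a,c'])=p$. The argument at $b$ is the same. ∎

### B.4 Proof of Theorem 2

(i) For $0\le x\le\mu$, Lemma 1 gives $a-x\le c-x\le5(a-x)$. Since $\kappa\ge2$, we also have $L/4\le b-x\le L$. Hence

$$
\gamma\asymp\frac1L\int_0^\mu\sqrt{\frac{d-x}{a-x}}\,dx\asymp\frac1\kappa\sqrt{\frac da}.\tag{19}
$$

The last step uses $\frac da\le\frac{d-x}{a-x}\le\frac d{a-x}$ and $\int_0^\mu(a-x)^{-1/2}dx\le2\mu/\sqrt a$.

To estimate $d$, rescale $[\mu,L]$ to $[0,1]$ and keep the same letters. Write $b=\frac12+\beta$ and $\chi(s)=s/\log(e/s)$. We claim that

$$
d\asymp a+\chi(\beta).\tag{20}
$$

When $d<b$, the equation $U(0)=U(1)$ reads

$$
q\log\frac{1+2\beta}{1-2\beta}=\int_{[a,d]}\log\frac{1-r}r\,d\nu(r).\tag{21}
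$$

Moreover $\frac{b-d}{b-a}\le q\le\sqrt{\frac{b-d}{b-a}}$, which gives $(d-a)/2\le1-q\le2d$.

*Upper bound in (20).* It is trivial if $\beta>1/8$. If $c=d$, then $d\le5a$ by Lemma 1. Otherwise Lemma 1 gives $d\le2\beta\le1/4$, and (21) yields

$$
5\beta\ge\frac{d-a}2\log\frac3{8\beta}.
$$

Thus $d-a\lesssim\chi(\beta)$.

*Lower bound in (20).* Since $d\ge a$, we only need $d\gtrsim\chi(\beta)$, and we may assume $d\le1/8$. Then $q\ge3/4$ and $b-d\ge3/8$. Using $c-a\le4a$, we get $p\le6\sqrt{ad}$. Also $f(r)\le\sqrt{d/(r-c)}$. So (21) gives

$$
3\beta\le2d\log\frac1d+6\sqrt{ad}\,\log\frac da+\int_0^d\sqrt{\frac ds}\,\log\frac ds\,ds\le2d\log\frac1d+9d.
$$

The middle term is absent if $a=0$. Inverting this inequality gives $d\gtrsim\chi(\beta)$, which proves (20).

In the original coordinates, (20) gives $d\asymp a+L\chi(\beta)$. We also have

$$
\Delta=\frac{\mu+2\beta(L-\mu)}b\asymp\max\{\beta,1/\kappa\},\qquad L\chi(1/\kappa)\le\mu\le a.
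$$

Therefore $d\asymp a+L\chi(\Delta)$. With (19), this proves both parts of (9).

(ii) Here $d=b=L$. For $x<c$, put $y(x)=\sqrt{(c-x)/(L-x)}$. Then $y(a)=p$ and $U'(x)=y(x)/(x-a)$. A change of variable gives

$$
U'(x)\,dx=\Big(\frac2{1-y^2}-\frac{2p^2}{p^2-y^2}\Big)dy.
$$

Integrate from $c$ to $\mu$, taking the principal value at $a$. With $y=y(\mu)$, the result is

$$
U(\mu)-U(c)=2\operatorname{artanh}y-2p\operatorname{artanh}(p/y).
$$

This proves (10) whenever $a>\mu$ and $b=L$.

With $s=p/y$, equation (10) becomes $s\operatorname{artanh}s=y^{-1}\operatorname{artanh}y$. Since $c\le5a$ and $h\to\infty$, we have $y\to0$, and so $s\to\tanh u_*$. Now

$$
s^2=\frac{(c-a)(L-\mu)}{(c-\mu)(L-a)},\qquad\frac\mu a\to0,\qquad\frac aL\to0.
$$

Hence $a/c\to1-\tanh^2u_*=\cosh^{-2}u_*$. Finally, (6) gives

$$
\gamma=(1+o(1))\frac{\mu\sqrt c}{a\sqrt L}=(\cosh u_*+o(1))\frac{\sqrt h}\kappa.\qquad∎
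$$

### B.5 Proof of Theorem 3

(i) No rate exceeds $\gamma$, by (8). Suppose a UBA curve has rate $\gamma$. Clip its roots as in Appendix A. By Theorem 1(ii), their distributions converge to $\nu$ along a subsequence. By (2), however, their limit is either a point mass or has no atom in $(\mu,L)$. The measure $\nu$ is not a point mass, and by Proposition 2 it has an atom in $(\mu,L)$. This is a contradiction.

For the other parts we compute the UBA polynomial. Put $w=(1+\sqrt{\varphi/2})^{-1}$ and $h_+=L\eta_+$. Define

$$
X_\pm(\lambda)=w\sqrt{1-\eta_+\lambda}\pm(1-w)\sqrt{1-\eta_-\lambda},
$$

where square roots of negative numbers lie on the positive imaginary axis. By (2),

$$
1-\eta_t\lambda=\frac{w^2(1-\eta_+\lambda)\cos^2\frac{\theta_t}2+(1-w)^2(1-\eta_-\lambda)\sin^2\frac{\theta_t}2}{w^2\cos^2\frac{\theta_t}2+(1-w)^2\sin^2\frac{\theta_t}2}.
$$

Apply the factorization $x^{2T}+y^{2T}=\prod_t(x^2+y^2+2xy\cos\theta_t)$ to the numerators and the denominators. This gives

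$$
P(\lambda)=\frac{X_+^{2T}+X_-^{2T}}{1+(2w-1)^{2T}}.
$$

Wherever the two radicands do not have opposite signs, the two powers have the same sign. At such points,

$$
|P(\lambda)|\ge\tfrac12|X_+(\lambda)|^{2T}.\tag{22}
$$

(ii) Where the radicands have opposite signs, the numerator of $P$ is $2|X_+|^{2T}\cos(2T\arg X_+)$, and $\arg X_+$ is strictly monotone. The points at which the cosine is $\pm1$ become dense as $T\to\infty$. Together with (22), this shows that the rate is at most $-2\log|X_+(\lambda)|$ for every $\lambda\in[\mu,L]$.

A positive rate thus requires $|X_+(L)|\le1$. This implies $L\eta_-\le2$ and $w\sqrt{(h_+-1)_+}\le1$. Since $h_+\le h$, we get $wh_+\le\max\{2,h/\sqrt{h-1}\}$. As $h/\kappa\to0$, the rate is at most

$$
-2\log X_+(\mu)\le(1+o(1))\frac{wh_++2}\kappa\le(1+o(1))\frac{\sqrt h}\kappa.
$$

The choice $\eta_+=1/a$, $\eta_-=1/L$, $\varphi=2h$ gives the Chebyshev nodes of $[a,L]$. Its rate is $\gamma_{\rm Ch}=(1+o(1))\sqrt h/\kappa$, which matches the bound.

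(iii) Now (22) applies at both $\mu$ and $L$. From $\|P\|\le\frac12$ we obtain

$$
w\sqrt{h_+-1}+(1-w)\sqrt{L\eta_--1}\le1.
$$

Hence $L\eta_-\le2$. Since $\sqrt{L\eta_--1}\ge1-\Delta$, we also get $w(\sqrt{h_+-1}-1)\le\Delta$. For $h_+\ge5$ the bracket is at least $\sqrt{h_+}/3$. In every case, therefore, $wh_+\le5+3\Delta\sqrt h$.

Using $\sqrt s\ge s$ on $[0,1]$, we conclude that

$$
X_+(\mu)\ge1-\frac{wh_++2}\kappa\ge1-\frac{7+3\Delta\sqrt h}\kappa.
$$

Inequality (22) at $\mu$ completes the proof. ∎
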